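\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\def\R{\mathbb{R}}
\def\bone{{\bf 1}}
\def\bls{\beta^{\rm ls}}
\def\C{\mathcal{C}}
\def\dist{{\rm dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{\bf Sharp complexity thresholds for nonconvex square-root-loss regression problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask when a square-root-loss regression problem with the SCAD or MCP regularizer can be solved to global optimality. For the least squares loss, it suffices that the smallest eigenvalue of the Gram matrix dominates the concavity of the regularizer. We show that this fails for the square-root loss, and we determine the complexity for all values of two scale-free parameters $\xi$ and $\eta$, which bound the slope and the concavity of the regularizer. If $\xi^2+\eta^{2/3}\le1$, the d-stationary point is unique and the problem is solvable in polynomial time. Everywhere beyond this curve the problem is NP-hard and can have exponentially many local minimizers, even for nearly orthogonal designs whose regularized least squares problems are strongly convex. A fully polynomial time approximation scheme exists up to a second explicit curve, beyond which approximation within some constant factor is NP-hard. For $\xi<1$ and Gaussian noise, we also give a global algorithm whose expected number of least squares subproblems is logarithmic in the inverse accuracy.
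\end{abstract}

\section{Introduction}
A basic task in statistics and machine learning is to recover a sparse vector $\ddot\beta\in\R^n$ from observations
\[
b=X\ddot\beta+\varepsilon,
\]
where $X\in\R^{m\times n}$ is known and the noise $\varepsilon$ has an unknown level $\varsigma$. The Lasso \cite{Tib} has to be tuned according to $\varsigma$. Belloni, Chernozhukov and Wang \cite{BCW} removed this dependence by using the loss $\|X\beta-b\|$ in place of its square. Their square-root Lasso coincides with the scaled Lasso of Sun and Zhang \cite{SZ}, which minimizes a jointly convex function of the coefficients and the noise level.

The bias of the $\ell_1$ norm is usually reduced by a concave regularizer, such as the SCAD of Fan and Li \cite{FL} or the MCP of Zhang \cite{Zhang}. With the least squares loss, the resulting problem is NP-hard in general \cite{HC}. Chen et al.\ \cite{CGW} proved strong inapproximability results for a broad class of losses that are sums over the observations, with no restriction on the conditioning of the design. On the other hand, the least squares problem is convex as soon as the smallest eigenvalue of the Gram matrix is at least the concavity of the regularizer \cite{FLv,Zhang}. Sparse and restricted forms of this condition underlie the uniqueness results in \cite{LW,Zhang}.

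Tang, Wang, Sun and Toh \cite{TWST} combined the two ideas in the problem
\begin{equation}\label{prob}
\min_{\beta\in\R^n}\Big\{g(\beta):=\|X\beta-b\|+R(\beta)\Big\},
\end{equation}
where $R$ is a difference of convex functions, the main examples being the SCAD and the MCP. They designed a two stage proximal majorization-minimization (PMM) algorithm and studied its convergence to a d-stationary point. On a well-conditioned design, either the square-root loss or a mildly concave regularizer alone leads to a convex problem. It is therefore natural to ask whether \eqref{prob} is still tractable on such a design, and whether the computed point is a global minimizer. As far as we know, this has not been studied. The authors in \cite{LiSqrt} established a local restricted strong convexity of the square-root loss in order to analyze the $\ell_1$ case, and related scaled versions of the SCAD and the MCP were tested numerically in \cite{SZ} without a theoretical study.

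In this paper, we answer the question completely in terms of two parameters. Let $\lambda$ be the slope of the regularizer at zero and $\mu$ its concavity. Let $\kappa$ be the smallest eigenvalue of $X^TX$ and $\rho:=\min_\beta\|X\beta-b\|$. For fixed $\xi,\eta>0$, we consider the instances satisfying
\begin{equation}\label{class}
\kappa>0,\qquad n\lambda^2\le\xi^2\kappa,\qquad \mu\rho\le\eta\kappa .
\end{equation}
These conditions do not involve the signal $\ddot\beta$. We prove that there are exactly three regimes. They involve a function $c_\gamma(\xi)$ of the shape $\gamma$ of the regularizer, defined in \eqref{cgamma}. For the MCP, it equals $\xi-\frac4{27}\xi^3$ if $\xi\le\frac32$ and $1$ otherwise.
\begin{enumerate}[(I)]
\item If $\xi^2+\eta^{2/3}\le1$, then \eqref{prob} has a unique d-stationary point. Relative accuracy $\epsilon$ is reached in time polynomial in the input length and $\log(1/\epsilon)$ (Theorems \ref{thm:unique} and \ref{thm:grid}).
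\item If $\xi^2+\eta^{2/3}>1$ and $c_\gamma(\xi)^2+\eta^2\le1$, then \eqref{prob} is NP-hard and can have $2^{\Omega(n)}$ local minimizers, even if $X$ is nearly orthogonal. However, relative accuracy $\epsilon$ is reached by solving $\lceil4/\sqrt\epsilon\rceil$ convex quadratic programs (Theorems \ref{thm:grid} and \ref{thm:np}).
\item If $c_\gamma(\xi)^2+\eta^2>1$, then it is NP-hard to reach a certain constant relative accuracy (Theorem \ref{thm:apx}).
\end{enumerate}
In particular, for $\xi\ge1$ an arbitrarily small concavity makes the problem NP-hard. The uniqueness result has a sparse version for $n>m$ (Remark \ref{rem:sparse}). We also show that for $\xi<1$ and Gaussian noise, $O((m-n)^{1/4}\log(1/\epsilon))$ regularized least squares subproblems suffice on average (Theorem \ref{thm:bb}).

The second regime arises because the square root removes curvature in one direction. Its closest analogue is quadratic programming with one negative eigenvalue. Pardalos and Vavasis \cite{PV} proved that problem NP-hard, a result recently obtained over the simplex as well \cite{StQP}, and Vavasis \cite{Vav} approximated it by a grid search. Those reductions are free to choose the constraints or the Hessian. Here there are no constraints and the Gram matrix has to be close to the identity, so we need a different construction. Our average case bound is in the spirit of the smoothed analysis of low-rank problems by Kelner and Nikolova \cite{KN}.

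\section{Preliminary}
We write $v_+=\max\{v,0\}$ and $v_-=(-v)_+$ componentwise, and $\bone$ for the vector of all ones. A rational number $\gamma\ge0$ is fixed throughout. For $\lambda,\mu>0$, let
\[
P_\lambda(z):=\int_0^z\big(\lambda-(v-\gamma\lambda)_+\big)_+\,dv\quad(z\ge0),\qquad
R(\beta):=\frac1\mu\sum_{j=1}^nP_\lambda(\mu|\beta_j|).
\]
The MCP is the case $\gamma=0$, and the SCAD with parameter $a_s$ is the case $\gamma=\mu=1/(a_s-1)$. The function $P_\lambda(z)$ is concave and subadditive in $z$, it is nondecreasing in $z$, $\lambda$ and $\gamma$, and $P_{a\lambda}(az)=a^2P_\lambda(z)$ for $a>0$.

We have $R=\lambda\|\cdot\|_1-q$, where $q$ is convex and $\nabla q$ is $\mu$-Lipschitz continuous. Let $\partial R:=\lambda\partial\|\cdot\|_1-\nabla q$. For $v_i\in\partial R(\beta_i)$, $i=1,2$, it holds that
\begin{equation}\label{subgrad}
\|v_i\|_\infty\le\lambda,\qquad\langle v_1-v_2,\beta_1-\beta_2\rangle\ge-\mu\|\beta_1-\beta_2\|^2.
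\end{equation}
A point $\beta$ is d-stationary if all directional derivatives of $g$ at $\beta$ are nonnegative. Equivalently, with the residual norm $s=\|X\beta-b\|$, there is a vector $u$ such that
\begin{equation}\label{stat}
\|u\|\le1,\qquad b-X\beta=su,\qquad X^Tu\in\partial R(\beta).
\end{equation}

\begin{definition}
For $\xi,\eta>0$, the class $\C(\xi,\eta)$ consists of the instances $(X,b,\lambda,\mu)$ satisfying \eqref{class}. A point $\beta$ is $\epsilon$-optimal if $g(\beta)\le(1+\epsilon)g^*$, where $g^*:=\min g$.
\end{definition}

On this class $g$ is coercive. We denote by $\beta^*$ any global minimizer, by $s^*$ its residual norm, and by $\bls$ the least squares solution. In statements about complexity, the data and $\epsilon$ are rational and written in binary.

For $a,a'>0$, the function $\beta\mapsto a'g(a\beta)$ is the objective of the instance $(aa'X,a'b,aa'\lambda,a^2a'\mu)$. This rescaling preserves $n\lambda^2/\kappa$, $\mu\rho/\kappa$ and the condition number of $X$. Hence our hardness results, proved for convenient values of $\lambda$ and $\mu$, hold for any prescribed positive rational values.

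Next we recall Huber's concomitant formulation of the loss, as used in \cite{Ant,SZ}. For $s>0$, let
\begin{equation}\label{G}
G(\beta,s):=\frac s2+\frac{\|X\beta-b\|^2}{2s}+R(\beta)=g(\beta)+\frac{(s-\|X\beta-b\|)^2}{2s}.
\end{equation}
Let $\beta(s)$ be a minimizer of the regularized least squares function $G(\cdot,s)$ and $\psi(s)$ its minimum value. Then
\begin{equation}\label{sandwich}
g^*\le g(\beta(s))\le\psi(s)\le g^*+\frac{(s-s^*)^2}{2s}.
\end{equation}
In particular, if $s^*>0$, then $\beta^*$ minimizes $G(\cdot,s^*)$, and every minimizer of $G(\cdot,s^*)$ minimizes $g$.

The function $R+\frac\mu2\|\cdot\|^2$ is separable, convex and piecewise quadratic. So $G(\cdot,s)$ is strongly convex if $\mu s<\kappa$. After each variable is split according to the pieces, its minimization is a convex quadratic program, which can be solved exactly in polynomial time \cite{KTK}.

Finally, we define
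\begin{equation}\label{cgamma}
c_\gamma(\xi):=\max\Big\{c\in[0,1]\ \Big|\ \sqrt{1-2cz+z^2}+P_\xi(z)\ge1,\ \forall\,z\ge0\Big\}.
\end{equation}

\begin{lemma}\label{lem:c}
We have $0<c_0(\xi)\le c_\gamma(\xi)\le\xi$. Moreover, $c_0(\xi)=\xi-\frac4{27}\xi^3$ if $\xi\le\frac32$, and $c_0(\xi)=1$ otherwise.
\end{lemma}
\begin{proof}
Differentiating at $z=0$ gives $c_\gamma(\xi)\le\xi$, and $c_\gamma(\xi)$ is nondecreasing in $\gamma$ and $\xi$. Only $z\in[0,c]$ matters in \eqref{cgamma}, since both terms are nondecreasing afterwards. For $\gamma=0$, $\xi\le\frac32$ and $0\le z\le\xi$, we have
\[
(1-2cz+z^2)-(1-P_\xi(z))^2=z\big[2(\xi-c)-z(\xi-z/2)^2\big].
\]
The maximum of $z(\xi-z/2)^2$ on $[0,\xi]$ is $\frac8{27}\xi^3$. It is attained at $z=\frac23\xi$, where $P_\xi(z)=\frac49\xi^2\le1$. This proves the formula for $\xi\le\frac32$, and the rest follows by monotonicity.
\end{proof}

\section{The uniqueness of the d-stationary point}
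In this section, we show that the first regime has no spurious stationary points, although $g$ need not be convex. We need two lemmas. The first one bounds the residual norm.

\begin{lemma}\label{lem:res}
Suppose that $n\lambda^2\le\xi^2\kappa$ with $\xi<1$. Then the residual norm $s$ of every d-stationary point satisfies $\rho\le s\le\rho/\sqrt{1-\xi^2}$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto the range of $X$. By \eqref{subgrad} and \eqref{stat}, $\|\Pi u\|^2\le\|X^Tu\|^2/\kappa\le\xi^2$. The claim follows from $s^2=\rho^2+s^2\|\Pi u\|^2$.
\end{proof}

The second lemma compares two stationary points, and it holds for every design.

\begin{lemma}\label{lem:two}
Let $\beta_1,\beta_2$ be d-stationary points with residual norms $s_1,s_2>0$, and let $\Delta=\beta_1-\beta_2$. Then
\[
\|X\Delta\|^2\le(s_1-s_2)^2+\frac{2s_1s_2}{s_1+s_2}\,\mu\|\Delta\|^2,\qquad|s_1-s_2|\le\lambda\|\Delta\|_1.
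\]
\end{lemma}
\begin{proof}
The vectors $u_1,u_2$ in \eqref{stat} have unit length, and $s_1u_1-s_2u_2=-X\Delta$. By \eqref{subgrad},
\[
(s_1+s_2)(1-\langle u_1,u_2\rangle)=\langle u_1-u_2,s_1u_1-s_2u_2\rangle\le\mu\|\Delta\|^2.
\]
Since $\|X\Delta\|^2=(s_1-s_2)^2+2s_1s_2(1-\langle u_1,u_2\rangle)$, we obtain the first inequality. The second follows from $|s_1^2-s_2^2|=|\langle s_1X^Tu_1+s_2X^Tu_2,\Delta\rangle|\le(s_1+s_2)\lambda\|\Delta\|_1$.
\end{proof}

\begin{theorem}\label{thm:unique}
If $\xi^2+\eta^{2/3}\le1$, then every instance in $\C(\xi,\eta)$ has exactly one d-stationary point.
\end{theorem}
\begin{proof}
A global minimizer exists and is d-stationary. If $\rho=0$, then Lemma \ref{lem:res} shows that the only d-stationary point is $\bls$. Let $\rho>0$, and suppose that $\Delta\ne0$ in Lemma \ref{lem:two}. By Lemma \ref{lem:res},
\[
\mu s_i\le\frac{\eta\kappa}{\sqrt{1-\xi^2}}\le(1-\xi^2)\kappa,\quad i=1,2.
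\]
If $s_1=s_2$, then Lemma \ref{lem:two} gives $\kappa\le(1-\xi^2)\kappa$. If $s_1\ne s_2$, then their harmonic mean is less than their maximum, and Lemma \ref{lem:two} gives $\kappa<n\lambda^2+(1-\xi^2)\kappa\le\kappa$. Both cases are impossible.
\end{proof}

Consequently, in this regime every descent method whose cluster points are d-stationary converges to the global minimizer. For the PMM algorithm, this property of the cluster points is the subject of Theorem 4.3 in \cite{TWST}.

\begin{remark}\label{rem:sparse}
Let $m,n$ be arbitrary, and let $\kappa_k$ be the minimum of $\|X\Delta\|^2$ over unit vectors with at most $k$ nonzero entries. Suppose that $\kappa_k>0$ and
\[
\frac{k\lambda^2}{\kappa_k}+\Big(\frac{\mu\|\varepsilon\|}{\kappa_k}\Big)^{2/3}\le1.
\]
Then two d-stationary points coincide whenever their supports and that of $\ddot\beta$ together contain at most $k$ indices. Indeed, both points remain d-stationary for the problem restricted to these columns, and this problem has $\rho\le\|\varepsilon\|$.
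\end{remark}

\begin{remark}
If $\xi^2+\eta^{2/3}>1$, a warm start at the square-root Lasso can fail already for $n=1$. Choose $c,d\in(0,1)$ with $c^2+d^2=1$, $c<\xi$ and $d^3<\eta$, and choose $s_0\in(d^2,\eta/d)$. The function
\[
g(\beta)=\sqrt{s_0^2d^2+(\beta-\gamma c-s_0c+\vartheta)^2}+P_c(|\beta|)
\]
defines an instance in $\C(\xi,\eta)$. For $\vartheta=0$, its first and second right derivatives at $\gamma c$ are $0$ and $d^2/s_0-1<0$. Thus, for small $\vartheta>0$, the square-root Lasso solution $(\gamma c-\vartheta)_+$ is a strict local minimizer of $g$ that is not global. An exact PMM step does not move from it.
\end{remark}

\section{Global algorithms based on a search over the noise level}
By \eqref{sandwich}, solving \eqref{prob} amounts to minimizing the univariate function $\psi$. This is useful when the relevant subproblems are convex.

\subsection{A grid search for the first two regimes}
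We first bound the residual norm of a global minimizer. This is where the function $c_\gamma$ enters.

\begin{lemma}\label{lem:global}
If $c_\gamma(\xi)^2+\eta^2\le1$, then $\mu s^*\le\kappa$ for every instance in $\C(\xi,\eta)$.
\end{lemma}
\begin{proof}
After rescaling, we may assume $\kappa=\mu=1$, so that $\lambda\sqrt n\le\xi$ and $\rho\le\eta$. Suppose that $s^*>1$. Then
\[
c:=\sqrt{1-(\rho/s^*)^2}>\sqrt{1-\eta^2}\ge c_\gamma(\xi).
\]
The vector $\Delta:=(\bls-\beta^*)/(cs^*)$ satisfies $\|\Delta\|\le\|X\Delta\|=1$. Let $f(z)=\sqrt{1-2cz+z^2}$. Since $f$ is convex and $f(0)=1$, for $z\ge0$ we have
\[
\|X(\beta^*+z\Delta)-b\|-s^*=s^*\big(f(z/s^*)-1\big)\le f(z)-1.
\]
By subadditivity and concavity,
\[
R(\beta^*+z\Delta)-R(\beta^*)\le\sum_{j=1}^nP_\lambda(z|\Delta_j|)\le nP_\lambda(z/\sqrt n)=P_{\lambda\sqrt n}(z)\le P_\xi(z).
\]
The optimality of $\beta^*$ now gives $f(z)+P_\xi(z)\ge1$ for all $z\ge0$. This contradicts $c>c_\gamma(\xi)$.
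\end{proof}

We may assume $b\ne0$, since otherwise $\beta=0$ is optimal.

\bigskip
\noindent\fbox{\parbox{0.97\textwidth}{{\bf Algorithm GS.} Given $\epsilon\in(0,1)$, let $N=\lceil4/\sqrt\epsilon\rceil$.
\begin{description}
\item[Step 1.] Choose a rational $U\in[g(\bls),\frac65g(\bls)]$ and set $s_i=Ui^2/N^2$, $i=1,\ldots,N$.
\item[Step 2.] Compute $\beta(s_i)$ for each $i$ such that $X^TX-\mu s_iI$ is positive definite.
\item[Step 3.] Among these points and $\bls$, return one with the least value of $g$.
\end{description}}}
\bigskip

\begin{theorem}\label{thm:grid}
If $c_\gamma(\xi)^2+\eta^2\le1$, then Algorithm GS returns an $\epsilon$-optimal point for every instance in $\C(\xi,\eta)$, in time polynomial in the input length and $1/\epsilon$. If $\xi^2+\eta^{2/3}\le1$, then such a point can be found with $O(\log(2/\epsilon))$ subproblems, in time polynomial in the input length and $\log(1/\epsilon)$.
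\end{theorem}
\begin{proof}
By Lemma \ref{lem:c}, the second hypothesis implies the first, and the first implies $\xi<\frac32$. Since $\rho\le s^*$ and $\|\bls-\beta^*\|\le s^*/\sqrt\kappa$, we have $g(\bls)\le g^*+\xi s^*$. Hence $s^*\le g^*\le U\le3g^*$.

If $s^*\le s_1$, then $g(\bls)-g^*\le9g^*/(2N^2)\le\epsilon g^*$. Otherwise, let $s_i<s^*\le s_{i+1}$. By Lemma \ref{lem:global}, the point $\beta(s_i)$ is computed in Step 2, and \eqref{sandwich} gives
\[
g(\beta(s_i))-g^*\le\frac{U(2i+1)^2}{2i^2N^2}\le\frac{27g^*}{2N^2}\le\epsilon g^*.
\]

Now let $\xi^2+\eta^{2/3}\le1$. If $\rho=0$, then $\bls$ is optimal. If $\rho>0$, then $0<s^*<\kappa/\mu$. On $(0,\kappa/\mu)$ the minimizer $\beta(s)$ is unique and continuous, so $\psi$ is continuously differentiable with
\[
\psi'(s)=\frac12\Big(1-\frac{\|X\beta(s)-b\|^2}{s^2}\Big).
\]
If $\psi'(s)=0$, then $\beta(s)$ satisfies \eqref{stat}, and so $s=s^*$ by Theorem \ref{thm:unique}. As $s^*$ minimizes $\psi$, the derivative is negative to the left of $s^*$ and positive to the right. Therefore $s_i<s^*$ if and only if $X^TX-\mu s_iI$ is positive definite and $\|X\beta(s_i)-b\|^2>s_i^2$. The required index can thus be found by bisection.
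\end{proof}

\subsection{A branch-and-bound method under Gaussian noise}
In this subsection, we assume that $m>n$ and $n\lambda^2\le\xi^2\kappa$ with $\xi<1$. Let $a:=\sqrt{1-\xi^2}$. If $\rho>0$, then Lemma \ref{lem:res} gives $v^*:=\rho/s^*\in[a,1]$, which suggests the following method.

\bigskip
\noindent\fbox{\parbox{0.97\textwidth}{{\bf Algorithm BB.} Given $\epsilon\in(0,\frac12]$, start with the single interval $[a,1]$ and $h=1-a$.
\begin{description}
\item[Step 1.] Compute $\psi(\rho/v)$ at the midpoint $v$ of each interval. Let $\bar v$ give the least value.
\item[Step 2.] Set $\zeta=\rho h^2/(8a^3)$. If $\zeta\le\epsilon\rho$, return $\beta(\rho/\bar v)$.
\item[Step 3.] Discard the intervals with $\psi(\rho/v)>\psi(\rho/\bar v)+\zeta$. Bisect the others, replace $h$ by $h/2$ and go to Step 1.
\end{description}}}
\bigskip

\begin{theorem}\label{thm:bb}
Algorithm BB returns an $\epsilon$-optimal point whenever $\rho>0$, and all its subproblems are strongly convex if $\mu\rho\le a\kappa$. If $b\sim N(X\ddot\beta,\varsigma^2I)$ with arbitrary $\ddot\beta$ and $\varsigma>0$, then the expected number of subproblems is at most $C(m-n)^{1/4}\log(1/\epsilon)$, where $C$ depends only on $\xi$.
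\end{theorem}
\begin{proof}
At the midpoint $v$ of an interval containing $v^*$, \eqref{sandwich} gives
\[
\psi(\rho/v)-g^*\le\frac{\rho(v-v^*)^2}{2v(v^*)^2}\le\zeta.
\]
So this interval is never discarded, and $\psi(\rho/\bar v)\le g^*+\zeta$. Since $\rho\le g^*$, the output is $\epsilon$-optimal. The claim on convexity holds because every midpoint exceeds $a$.

There are $O(\log(1/\epsilon))$ rounds, so it remains to bound the expected number of intervals that survive a given round. The variables $\rho$ and $\bls$ are independent, and we condition on $\bls$. Write $\psi=\psi_\rho$, where $\psi_\varrho(s)=\psi_0(s)+\varrho^2/(2s)$ and $\psi_0$ depends on $b$ only through $\bls$. For $\varrho>0$, let $s_\varrho$ be the smallest minimizer of $\psi_\varrho$. It is nondecreasing in $\varrho$, and it is the residual norm of a global minimizer of an instance with least squares residual $\varrho$. Hence $V(\varrho):=\varrho/s_\varrho\in[a,1]$.

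Let $v$ be a surviving midpoint and $s=\rho/v$. Adding the inequalities $\psi_\rho(s)\le\psi_\rho(s_\varrho)+2\zeta$ and $\psi_\varrho(s_\varrho)\le\psi_\varrho(s)$, we get $(\rho^2-\varrho^2)(1/s-1/s_\varrho)\le4\zeta$. For $\varrho=e^{\mp\theta}\rho$ with $\theta\in(0,1]$, this reads
\[
(1-e^{\mp2\theta})\big(v-e^{\pm\theta}V(e^{\mp\theta}\rho)\big)\le\frac{h^2}{2a^3}.
\]
Thus, for a constant $C_1$ depending only on $a$,
\[
V(e^{\theta}\rho)-C_1(\theta+h^2/\theta)\le v\le V(e^{-\theta}\rho)+C_1(\theta+h^2/\theta).
\]
The variables $e^{\mp\theta}\rho$ are distributed as the norms of $N(0,e^{\mp2\theta}\varsigma^2I_{m-n})$ vectors. The Kullback-Leibler divergence between these two Gaussian laws is $\frac{m-n}2(e^{-4\theta}-1+4\theta)\le4(m-n)\theta^2$. By Pinsker's inequality,
\[
\mathbb{E}\big[V(e^{-\theta}\rho)-V(e^\theta\rho)\big]\le\theta\sqrt{2(m-n)}.
\]
Distinct midpoints are at least $h$ apart. So the expected number of survivors is at most
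\[
1+\frac{\theta\sqrt{2(m-n)}+2C_1(\theta+h^2/\theta)}h .
\]
Taking $\theta=h(m-n)^{-1/4}$ gives the stated bound.
\end{proof}

\section{The hardness of the problem beyond the two thresholds}
We now show that neither condition in Theorem \ref{thm:grid} can be relaxed unless ${\rm P}={\rm NP}$. The proofs are given in the appendix. The first lemma lets us specify an instance by its squared loss.

\begin{lemma}\label{lem:real}
Let $Q$ be a rational quadratic polynomial with a positive definite Hessian and a positive minimum. Then rational $X$ and $b$ with $Q(\beta)=\|X\beta-b\|^2$ can be computed in polynomial time.
\end{lemma}

Our first reduction starts from the NP-complete problem {\sc Partition} \cite{GJ}: given positive integers $a_1,\ldots,a_p$, decide whether $\sum_ia_i\sigma_i=0$ has a solution $\sigma\in\{-1,1\}^p$. From now on, $K$ denotes a positive number, possibly different at each occurrence, whose logarithm is bounded by a fixed polynomial in the input length. We put $\dist(y,\emptyset)=\infty$.

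The next lemma encodes {\sc Partition} in an arbitrarily small perturbation of the quadratic form $(t,w)\mapsto\|w\|^2$, which has a single flat direction.

\begin{lemma}\label{lem:gadget}
Given $a_1,\ldots,a_p$ and a rational $\omega\in(0,1)$, let $L=6p+4$. One can compute in polynomial time a rational quadratic polynomial $E$ in $y=(t,w)\in\R\times\R^L$, with homogeneous quadratic part $E_0$, such that the following properties hold for a set $Z\subset(0,2)\times\R^L_+$ in bijection with the solutions $\sigma$.
\begin{enumerate}[(a)]
\item $|E(y)-\|w\|^2|\le\omega(1+\|y\|^2)$ and $|E_0(y)-\|w\|^2|\le\omega\|y\|^2$ for all $y$.
\item $E$ vanishes on $Z$. The points of $Z$ have norm at most $K$ and are at least $2\cdot4^{-p}$ apart.
\item If $w\ge0$, then $KE(y)\ge\min\{1,\dist(y,Z)\}^2$ and $KE_0(y)\ge\|y\|^2$.
\end{enumerate}
\end{lemma}

The construction borrows the base four encoding of Siegelmann and Sontag \cite{SS}, the complementarity form of the absolute value (see, e.g., \cite{Man}), and the idea of simulating a circuit by a quadratic with geometrically decreasing weights, as in \cite{FGHS}. Here the variables are scaled along with the weights, which keeps the Hessian in $w$ nearly isotropic.

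To embed $E$ in \eqref{prob}, we use the fact that on the curve $\xi^2+\eta^{2/3}=1$ the concavity of the regularizer can cancel the curvature of the loss in exactly one direction. This supplies the variable $t$. The kink of the regularizer at zero supplies the constraint $w\ge0$.

\begin{theorem}\label{thm:np}
Let $\xi^2+\eta^{2/3}>1$ and $\epsilon_0>0$. Given an instance in $\C(\xi,\eta)$ and $\epsilon$ in binary, it is NP-hard to compute an $\epsilon$-optimal point. This remains true for instances in which $X^TX$ has condition number at most $1+\epsilon_0$ and
\begin{equation}\label{convexLS}
\frac{n\lambda^2}\kappa+\Big(\frac{\mu\rho}\kappa\Big)^2<1.
\end{equation}
Moreover, for infinitely many $n$ there is such an instance in which a sublevel set of $g$ has $2^{\Omega(n)}$ connected components, each containing a local minimizer.
\end{theorem}

\begin{remark}
By Lemma \ref{lem:res}, condition \eqref{convexLS} makes $G(\cdot,s)$ strongly convex at the residual norm $s$ of every d-stationary point. The hardness is therefore due entirely to the unknown noise level. It is a statement about high accuracy, as Theorem \ref{thm:grid} shows it must be.
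\end{remark}

Beyond the second curve, the bound in Lemma \ref{lem:global} fails and the hardness appears at a fixed accuracy.

\begin{theorem}\label{thm:apx}
If $c_\gamma(\xi)^2+\eta^2>1$, then there is $\epsilon>0$, depending only on $\xi$, $\eta$ and $\gamma$, such that computing an $\epsilon$-optimal point on $\C(\xi,\eta)$ is NP-hard.
\end{theorem}

\section{Conclusion}
We have classified the complexity of square-root regression with the SCAD and MCP regularizers on every class $\C(\xi,\eta)$. The curve $\xi^2+\eta^{2/3}=1$ is the exact boundary for the uniqueness of d-stationary points and, unless ${\rm P}={\rm NP}$, for polynomial time solvability. The curve $c_\gamma(\xi)^2+\eta^2=1$ plays the same role for approximation schemes. In particular, the convexity of the regularized least squares problem does not make its square-root counterpart tractable.

The local minimizers constructed for Theorem \ref{thm:np} lie very close to one another. We do not know whether, throughout the second regime, it is also hard to find a point within a constant relative distance of a global minimizer.

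\section{Appendix}
This appendix contains the proofs for Section 5. The letter $C$ denotes positive constants that depend only on $\xi$, $\eta$ and $\gamma$.

\bigskip
\noindent\textbf{Proof for Lemma \ref{lem:real}.}
\begin{proof}
Gaussian elimination writes $Q$ as a sum of squares of rational affine functions with positive rational weights. Every power of two is a square or twice a square. Hence the binary expansion of $ij$ writes a weight $i/j=ij/j^2$ as a sum of $O(\log(2ij))$ rational squares. Each resulting square gives one row of $(X,b)$.
\end{proof}

\noindent\textbf{Proof for Lemma \ref{lem:gadget}.}
\begin{proof}
For $t\in\R$, let $z_0=t-1$ and, for $i=1,\ldots,p$,
\[
\sigma_i=\tfrac12\big(|6z_{i-1}+1|-|6z_{i-1}-1|\big)\in[-1,1],\qquad z_i=4z_{i-1}-\sigma_i.
\]
Then $t=1+\sum_i4^{-i}\sigma_i+4^{-p}z_p$. Define
\[
f(t):=\sum_{i=1}^pa_i(1-|\sigma_i|)+\Big|\sum_{i=1}^pa_i\sigma_i\Big|+|z_p|,
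\]
so that $f(t)\ge0$ and $|t|\le f(t)+2$. Let $T\subset(0,2)$ be the set of numbers $1+\sum_i4^{-i}\bar\sigma_i$, where $\bar\sigma$ runs over the solutions. Distinct solutions give numbers at least $2\cdot4^{-p}$ apart.

For $t\in T$, induction gives $z_{i-1}=\sum_{j\ge i}4^{i-1-j}\bar\sigma_j$. Hence $\bar\sigma_iz_{i-1}\ge\frac16$ and $\sigma_i=\bar\sigma_i$, and so $f(t)=0$. Conversely, suppose that $f(t)<1$ and let $\bar\sigma_i={\rm sign}(\sigma_i)\in\{-1,1\}$. The integer $|\sum_ia_i\bar\sigma_i|$ is at most $f(t)$, so $\bar\sigma$ is a solution. The expansion of $t$ then shows that
\begin{equation}\label{round}
f(t)<1\quad\Longrightarrow\quad\dist(t,T)\le f(t).
\end{equation}

The evaluation of $f$ uses $J=3p+2$ absolute values. Listing them in order, we can write
\[
x_j=|\alpha_j(t,x_1,\ldots,x_{j-1})|\quad(j\le J),\qquad f(t)=\alpha_{J+1}(t,x_1,\ldots,x_J),
\]
with affine functions $\alpha_j$ computable in polynomial time. Let $M\ge1$ be the largest absolute value of their coefficients, including the constant terms, and let $\vartheta=\omega/(3(L+2)M)$. For $w=(u,v)\in\R^J\times\R^J$, define
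\begin{align*}
A_j(y)&:=\vartheta^j\alpha_j\Big(t,\frac{u_1+v_1}\vartheta,\ldots,\frac{u_{j-1}+v_{j-1}}{\vartheta^{j-1}}\Big),\quad j=1,\ldots,J+1,\\
E(y)&:=\sum_{j=1}^J\big[(u_j-v_j-A_j)^2+2u_jv_j\big]+A_{J+1}^2
=\|w\|^2-2\sum_{j=1}^J(u_j-v_j)A_j+\sum_{j=1}^{J+1}A_j^2.
\end{align*}
Every coefficient of $A_j$ is at most $\vartheta M$ in absolute value, so $A_j^2\le\vartheta^2M^2(L+2)(1+\|y\|^2)$. Therefore $|E(y)-\|w\|^2|\le(\frac23\omega+\frac19\omega^2)(1+\|y\|^2)$. This gives the first bound in (a), and the second follows by scaling $y$ to infinity.

Define $w(t)$ recursively by $u_j=(A_j)_+$ and $v_j=(A_j)_-$. Then $u_j+v_j=\vartheta^jx_j$, so $A_{J+1}=\vartheta^{J+1}f(t)$ and $E=A_{J+1}^2$ at $(t,w(t))$. The map $w(\cdot)$ is $K$-Lipschitz continuous and $\|w(0)\|\le K$. Thus (b) holds for $Z:=\{(t,w(t))\mid t\in T\}$.

Finally, let $w\ge0$. All terms in the definition of $E$ are then nonnegative, so $|u_j-v_j-A_j|$, $\min\{u_j,v_j\}$ and $|A_{J+1}|$ are at most $\sqrt{E(y)}$. Since $u_j=(u_j-v_j)_++\min\{u_j,v_j\}$, and similarly for $v_j$, we get
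\[
|u_j-(A_j)_+|\le2\sqrt{E(y)},\qquad|v_j-(A_j)_-|\le2\sqrt{E(y)}.
\]
Induction on $j$ gives $\|w-w(t)\|\le K\sqrt{E(y)}$, and the bound on $A_{J+1}$ then gives $f(t)\le K\sqrt{E(y)}$. Together with \eqref{round}, these prove the first inequality in (c). They also give $\|y\|\le K(1+\sqrt{E(y)})$. Scaling $y$ to infinity proves the second inequality.
\end{proof}

\noindent\textbf{Proof for Theorem \ref{thm:np}.}
\begin{proof}
\emph{Step 1: the instance.} Rational points are dense in the unit circle, so we can fix rational $c,d\in(0,1)$ with $c^2+d^2=1$, $c<\xi$ and $d^3<\eta$. Let $D$ be a large integer, depending only on $\xi,\eta,\gamma$ and $\epsilon_0$. Given an instance of {\sc Partition}, set
\[
k=\lceil D\sqrt L\rceil,\quad n=k^2+L,\quad\mu=1,\quad\lambda=c/k,\quad\omega=k^{-3},
\]
and take $E$ from Lemma \ref{lem:gadget}. For a rational $\delta\in(0,1)$, let $E_\delta(y)=\delta^2E(y/\delta)$. None of the numbers $K$ below depends on $\delta$, and ``$\delta$ small'' means $\delta\le1/K$.

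Write $\beta=\beta^0+h$, where $\beta^0=(\gamma\lambda\bone,0)$ and $h=(x,w)\in\R^{k^2}\times\R^L$. Decompose $x=te+x^\perp$, where $e=\bone/k$ is a unit vector and $x^\perp\perp e$. Let $\chi=1$ if $\gamma=0$ and $\chi=0$ otherwise, and let $\nu=d^{-2}-\chi>0$. We define the squared loss $Q:=\ell^2+d^2W$, where
\[
\ell:=d^2-\lambda\bone^Th=d^2-ct-\lambda\bone^Tw,\qquad
W:=t^2+d^{-2}\|x^\perp\|^2+\chi\|w\|^2+\nu E_\delta(t,w).
\]
If we drop the term $\lambda\bone^Tw$ and replace $E_\delta$ by $\|w\|^2$, then $Q$ becomes
\[
\bar Q=(d^2-ct)^2+d^2t^2+\|x^\perp\|^2+\|w\|^2=\|h-cd^2(e,0)\|^2+d^6.
\]
By Lemma \ref{lem:gadget}(a) and $|\lambda\bone^Tw|\le\|w\|/D$, we have $|Q-\bar Q|\le C(1+\|h\|^2)/D$. So Lemma \ref{lem:real} applies for large $D$. As $D\to\infty$, uniformly in the {\sc Partition} instance and in $\delta$,
\[
\|X^TX-I\|\to0,\qquad\rho\to d^3,\qquad n\lambda^2\to c^2,\qquad\bar s:=\frac\rho{\sqrt{1-n\lambda^2/\kappa}}\to d^2.
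\]
Hence, for large $D$, the instance lies in $\C(\xi,\eta)$ and has the required condition number. We may also assume that $\rho\ge d^3/2$, that $\bar s\le d<\kappa$, which implies \eqref{convexLS}, and that $Q\le d^2$ implies $\|h\|\le3$.

Let $S=\sqrt Q$ and $g_0=d^2+R(\beta^0)=d^2+\gamma c^2$. Then
\[
F(h):=g(\beta^0+h)-g_0=(S-\ell)+\Theta,\qquad\Theta:=R(\beta^0+h)-R(\beta^0)-\lambda\bone^Th.
\]
The definition of $P_\lambda$, applied to each coordinate, gives
\begin{equation}\label{Theta}
2\Theta\ge-\|x_+\|^2-\|(w-\gamma\lambda\bone)_+\|^2+2\lambda\|w_-\|_1,
\end{equation}
with equality if $0\le h\le\lambda\bone$.

\medskip
\emph{Step 2: every global minimizer satisfies $\|h\|\le K\delta$.} At a global minimizer, Lemma \ref{lem:res} gives $d^3/2\le S\le d<\kappa$, and so $\|h\|\le3$. The point is the unique minimizer of $G(\cdot,S)$, which is invariant under permutations of the entries of $x$. Hence $x^\perp=0$. We also have $F(h)\le F(0)\le K\delta^2$.

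From $d^2W=S^2-\ell^2\le2S(S-\ell)$, we get $S-\ell\ge d^2W/(2S)$. Let $W_0:=t^2+\chi\|w\|^2+\nu E_0(t,w)$. Then $W\ge W_0-K\delta\|h\|$, and for large $D$,
\[
W_0\ge t^2+d^{-2}\|w\|^2-\nu\omega\|h\|^2\ge0.
\]
Combining these facts with \eqref{Theta}, we obtain
\begin{equation}\label{loc1}
\frac{d^2}SW_0-t_+^2-\|(w-\gamma\lambda\bone)_+\|^2+2\lambda\|w_-\|_1\le K(\delta^2+\delta\|h\|).
\end{equation}

If $t\le0$, then $S\le d$ shows that the left-hand side is at least $d\,t^2+(d^{-1}-1)\|w\|^2-\nu\omega\|h\|^2$. This is at least $\|h\|^2/C$ for large $D$, and the claim follows.

If $t>0$, then $R(\beta^0+h)\ge R(\beta^0)$, so $S\le d^2+F(h)\le d^2+K\delta^2$. Since $0\le W_0\le C$, we may replace $d^2/S$ by $1$ in \eqref{loc1} at the cost of increasing $K$. This gives
\begin{equation}\label{loc2}
\nu E_0(t,w)+\chi\|w\|^2-\|(w-\gamma\lambda\bone)_+\|^2+2\lambda\|w_-\|_1\le K(\delta^2+\delta\|h\|).
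\end{equation}
The left-hand side is at least $(d^{-2}-1)\|w\|^2-9\nu\omega$, and thus $\|w\|^2\le Ck^{-3}+K\delta$. If $\gamma>0$, this is at most $(\gamma\lambda)^2=\gamma^2c^2k^{-2}$ for large $D$ and small $\delta$. So, for every $\gamma\ge0$, we have $\|(w-\gamma\lambda\bone)_+\|^2\le\chi\|w\|^2$.

The quadratic form $E_0-\|w\|^2$ has norm at most $\omega$, and $\|h\|\le3$. Hence
\[
E_0(t,w)\ge E_0(t,w_+)+\|w_-\|^2-6\omega\|w_-\|.
\]
For large $D$ we have $3\nu\omega\le\lambda$. By Lemma \ref{lem:gadget}(c), the left-hand side of \eqref{loc2} is then at least $\nu(E_0(t,w_+)+\|w_-\|^2)\ge\|h\|^2/K$. This proves the claim.

\medskip
\emph{Step 3: the objective near $\beta^0$.} Let $Z_\delta:=\{\delta(te,w)\mid(t,w)\in Z\}$. Choose $K_1$ such that the ball $B=\{h\mid\|h\|\le K_1\delta\}$ contains all global minimizers of $F$ and all points within distance $\delta$ of $Z_\delta$. Let $\delta$ be small. On $B$ we have $|W|\le K\delta^2$ and $|S+\ell-2d^2|\le K\delta$. Since $S-\ell=d^2W/(S+\ell)$, it follows that
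\begin{equation}\label{taylor}
|2(S-\ell)-W|\le K\delta^3.
\end{equation}
Moreover, on $B$ we have $\|(w-\gamma\lambda\bone)_+\|^2=\chi\|w_+\|^2$, and $E_\delta$ is $K\delta$-Lipschitz continuous. By \eqref{Theta} and \eqref{taylor},
\begin{align*}
2F(h)&\ge(d^{-2}-1)\|x^\perp\|^2+\nu E_\delta(t,w)+2\lambda\|w_-\|_1-K\delta^3\\
&\ge(d^{-2}-1)\|x^\perp\|^2+\nu E_\delta(t,w_+)+\|w_-\|^2-K\delta^3.
\end{align*}
On $Z_\delta$, equality holds in \eqref{Theta} and $2\Theta=-W$. Using Lemma \ref{lem:gadget}(c) and \eqref{taylor}, we conclude that for some $K_2\ge1$,
\[
F(h)\ge\frac{\min\{\delta,\dist(h,Z_\delta)\}^2}{K_2}-K_2\delta^3\quad(h\in B),\qquad F(h)\le K_2\delta^3\quad(h\in Z_\delta).
\]

We may take $K_2$ and $1/\delta$ to be powers of two whose exponents are fixed polynomials in the input length, with $\delta$ small and $4K_2^2\delta\le16^{-p}$. Then $F(h)\ge3K_2\delta^3$ whenever $h\in B$ and $\dist(h,Z_\delta)\ge4^{-p}\delta$. Hence $g^*\le g_0+K_2\delta^3$ if the {\sc Partition} instance has a solution, and $g^*\ge g_0+3K_2\delta^3$ otherwise. An $\epsilon$-optimal point with $\epsilon=K_2\delta^3/(g_0+1)$ distinguishes the two cases.

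Finally, the open balls of radius $4^{-p}\delta$ around the points of $Z_\delta$ are disjoint. Each contains a local minimizer of $F$ together with its connected component in the set $\{F\le2K_2\delta^3\}$. For even $p$ and $a_1=\cdots=a_p=1$, there are $\binom p{p/2}$ such balls, while $n=O(p)$.
\end{proof}

\noindent\textbf{Proof for Theorem \ref{thm:apx}.}
\begin{proof}
We use the following known result \cite{AK,BK}: there is $\alpha>0$ such that it is NP-hard to estimate, within an additive error $\alpha L$, the maximum cut size of a graph with $L$ vertices and maximum degree three. Let such a graph have adjacency matrix $M$, edge set $\mathcal E$ and maximum cut size ${\rm mc}$. Note that $\|M\|\le3$.

\medskip
\emph{Step 1: the instance.} Fix rational $c,d\in(0,1)$ with $c^2+d^2=1$, $c<c_\gamma(\xi)$ and $d<\eta$. We claim that there are rational $s_0\in(1,2)$ and $\xi'\in(0,\xi)$ with $s_0d<\eta$ and
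\begin{equation}\label{ballast}
\Phi(z):=\sqrt{s_0^2-2cs_0z+z^2}+P_{\xi'}(|z|)\ge s_0,\quad\forall\,z\in\R.
\end{equation}
Only $z\in[0,2]$ needs to be checked. For $(s_0,\xi')=(1,\xi)$, definition \eqref{cgamma} gives
\[
\Phi(z)-\Phi(0)\ge\sqrt{1-2cz+z^2}-\sqrt{1-2c_\gamma(\xi)z+z^2}\ge(c_\gamma(\xi)-c)z/3
\]
on this interval. The derivative $\Phi'$ depends continuously on $(s_0,\xi')$, uniformly on $[0,2]$. So \eqref{ballast} holds for all nearby parameters, which proves the claim.

Let $\omega\in(0,\frac16]$ be a small rational constant with $s_0(1-3\omega)\ge1$, and let $D\ge\xi$ be a large integer. Set $k=\lceil D\sqrt L\rceil$, $n=k^2+L$, $\mu=1$, $\lambda=\xi'/k$ and $e=\bone/k\in\R^{k^2}$. Write $\beta=(x,\lambda w)$ and $v=w-(\gamma+\frac12)\bone\in\R^L$, and define
\[
T(w):=\|v-\tfrac12\bone\|^2+\omega v^TMv+L,\qquad
\|X\beta-b\|^2:=s_0^2d^2+\|x-s_0ce\|^2+s_0\lambda^2T(w).
\]
We have $T\ge(\frac12-3\omega)\|v\|^2+\frac34L>0$, so Lemma \ref{lem:real} applies. The matrix $X^TX$ is block diagonal with blocks $I$ and $s_0(I+\omega M)$, and thus $\kappa=1$. As $D\to\infty$, we have $n\lambda^2\to\xi'^2$ and $\rho\to s_0d$, uniformly in the graph. Hence the instance lies in $\C(\xi,\eta)$ for large $D$.

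\medskip
\emph{Step 2: the optimal value.} Let $H(w):=\frac12T(w)+\sum_jP_1(|w_j|)$ and $H^*:=\min H\le CL$. Taking $x=0$ and using the concavity of the square root, we get $g^*\le s_0+\lambda^2H^*$.

For the lower bound, note that $G(\cdot,s^*)$ separates into a function of $w$ and identical functions of the entries of $x$. So there is a global minimizer with $x=ze$ for some $z\in\R$. The regularizer of this block equals $P_{\xi'}(|z|)$. By the triangle inequality in $\R^2$ and \eqref{ballast},
\[
\|X\beta-b\|+P_{\xi'}(|z|)\ge\sqrt{\Phi(z)^2+s_0\lambda^2T(w)}\ge\sqrt{s_0^2+s_0\lambda^2T(w)}.
\]
Since $g^*\le s_0+C\lambda^2L$ and $\lambda^2L\le1$, this forces $T(w)\le CL$. The inequality $\sqrt{s_0^2+s_0r}\ge s_0+r/2-r^2/8$ for $r\ge0$ now gives $g^*\ge s_0+\lambda^2H^*-C\lambda^4L^2$. Therefore
\begin{equation}\label{gH}
\Big|\frac{g^*-s_0}{\lambda^2}-H^*\Big|\le\frac{CL}{D^2}.
\end{equation}

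\medskip
\emph{Step 3: the maximum cut.} Let $\phi(r):=P_1(|r|)+\frac12(r-1-\gamma)^2-\gamma-\frac12$. This function vanishes on $[\gamma,\gamma+1]$, and $\phi(r)\ge\frac12\dist(r,[\gamma,\gamma+1])^2$ for all $r\in\R$. We have
\[
H(w)=\sum_{j=1}^L\phi(w_j)+\frac\omega2v^TMv+(\gamma+1)L.
\]
The multilinear function $\frac12v^TMv$ has minimum $(|\mathcal E|-2\,{\rm mc})/4$ on the box $[-\frac12,\frac12]^L$. For general $v$, write $v=\bar v+y$, where $\bar v$ is its projection onto the box. The value of $H$ at $v$ minus its value at $\bar v$ is at least
\[
\tfrac12\|y\|^2+\omega y^TM\bar v+\tfrac\omega2y^TMy\ge\tfrac14\|y\|^2-\tfrac32\omega\sqrt L\|y\|\ge-\tfrac94\omega^2L.
\]
Hence
\begin{equation}\label{Hcut}
\Big|H^*-(\gamma+1)L-\frac\omega4(|\mathcal E|-2\,{\rm mc})\Big|\le\frac94\omega^2L.
\end{equation}
An $\epsilon$-optimal point determines $g^*$ within $C\epsilon$. By \eqref{gH} and \eqref{Hcut}, it determines ${\rm mc}$ within
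\[
C\Big(\omega+\frac1{\omega D^2}+\frac{\epsilon D^2}\omega\Big)L.
\]
We choose $\omega$ small, then $D$ large, and then $\epsilon$ small, so that this error is less than $\alpha L$. The theorem follows.
\end{proof}

\end{document}
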